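# How hard is graph smoothing to learn? Margin classification through label-changing filters is equivalent to agnostic tabular learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted smoothing trains a tabular model whose outputs pass through a linear graph filter. It needs a weak learner that can fit arbitrary pseudo-residuals, and one may hope that another method needs less. We show that for worst-case node classification none does.

Suppose the labels are the noise-free signs, with a margin, of a filtered Boolean rule from a class $\mathcal C$ plus a fixed intercept. We allow all weighted undirected graphs with degrees at most one, and every efficiently computable, constant-preserving filter given by an absolutely summable random-walk series. If the filter never changes a sign, the problem is equivalent to ordinary PAC learning. Otherwise it is polynomial-time equivalent to *agnostic* learning of $\mathcal C$ from iid rows, even when all labels but one are revealed. In the latter case, any efficient solution yields a weak learner with which a variant of boosted smoothing competes with all bounded-norm ensembles, on all graphs and for arbitrary labels. For $(I+\lambda L)^{-1}$ with zero intercept, the transition is at $\lambda=1$.

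We also identify easier regimes. Tolerance to random label noise suffices when the features are iid and independent of the graph. For noisy regression with a label budget independent of graph size, $(I+\lambda L)^{-1}$ is equivalent to learning with random noise, whereas one step of neighbor averaging is equivalent to agnostic learning.

## 1 Introduction

*Tabular learning* becomes harder as the labels become less reliable. A conjunction, which is a single leaf of a decision tree, can be learned in polynomial time from correct labels and from randomly flipped ones. With arbitrary labels, the *agnostic* setting, an efficient algorithm would also learn DNF formulas (Kearns et al., 1994).

It is less clear where graph data belong on this scale. Chen et al. (2022) model a node's label by applying a tabular function at every node and smoothing the results over the edges. Their algorithm, EBBS, sends residuals backward through the smoother and fits a weak learner to them on both labeled and unlabeled nodes. These residuals need not resemble any tabular rule, even when the model is exactly right. EBBS thus asks for something like agnostic learning in order to solve a noise-free problem. A graph neural network, or a method that reads the labels of neighbors, might conceivably avoid this cost.

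Here we prove that the cost belongs to the problem. For margin classification through the linear filters defined below, one changed sign on one graph is enough to make the worst-case problem equivalent to agnostic learning. The proof turns any efficient graph learner into a tabular weak learner. So, up to polynomial factors and with a suitable weak learner, boosted smoothing solves this problem whenever any algorithm does.

## 2 Background

Consider a graph on $n$ nodes with symmetric nonnegative rational weights $w_{ij}$, scaled so that every degree $w_i=\sum_{j\ne i}w_{ij}$ is at most one. Its Laplacian $L$ has spectrum in $[0,2]$, and $A=I-L$ is symmetric and stochastic. A *filter* is a function
$$g(s)=\sum_{l\ge0}a_l(1-s)^l,\qquad \sum_l a_l=1,\qquad \sum_l|a_l|\le\kappa<\infty .$$
It is continuous on $[0,2]$ and analytic on $(0,2)$. The matrix $P=g(L)=\sum_l a_lA^l$ is symmetric, has row sums one, and satisfies $1\le\kappa_i:=\sum_j|P_{ij}|\le\kappa$. Examples are the EBBS smoother $(I+\lambda L)^{-1}$, the heat kernel, and all constant-preserving polynomials in $A$.

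The filter is fixed, and constants may depend on it. We assume that $P$ can be computed to inverse-polynomial precision in polynomial time. That precision suffices everywhere below, so we suppress rounding.

Node $i$ has features $x_i\in\{\pm1\}^d$. For a function $f$ on rows, write $\tilde f_i=\sum_jP_{ij}f(x_j)$. Let $\mathcal C$ be any class of $\pm1$-valued rules, indexed by $d$. Let $\mathcal C_B$ be the set of linear combinations of $\mathcal C\cup\{1\}$ with coefficient $\ell_1$-norm at most $B\ge1$. A *draw* reveals the label of an independent, uniformly random node.

### 2.1 Models of Tabular Learning

A tabular learner receives iid pairs $(x,b)$, with $b\in\{\pm1\}$ and $x$ arbitrarily distributed. It must succeed with probability $1-\delta$ in time $\mathrm{poly}(d,1/\varepsilon,1/\delta)$, and it may output any efficiently evaluable hypothesis $h$.

- **PAC** (Valiant, 1984). Here $b=c(x)$ for some $c\in\mathcal C$, and the goal is $\Pr[h\ne c]\le\varepsilon$.
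- **Random classification noise, RCN** (Angluin & Laird, 1988). The goal is the same, but $\mathbb E[b\mid x]=\sigma c(x)$ for a given $\sigma>0$. The time is also polynomial in $1/\sigma$.
- **Agnostic** (Kearns et al., 1994). Labels are arbitrary, and the goal is $\Pr[h\ne b]\le\min_{c\in\mathcal C}\Pr[c\ne b]+\varepsilon$.

A *statistical query* learner (Kearns, 1998) attains the PAC goal using only inverse-polynomially accurate estimates of bounded expectations $\mathbb E\,\psi(x,c(x))$.

A *weak learner* takes $\theta\in(0,1]$ and runs in time $\mathrm{poly}(d,1/\theta,1/\delta)$. Whenever $|\mathbb E[b\,c(x)]|\ge\theta$ for some $c\in\mathcal C\cup\{1\}$, it returns, with probability $1-\delta$, a $\pm1$-valued $h$ with $\mathbb E[b\,h(x)]\ge\alpha$. Here $\alpha=\alpha(d,\theta)\le1$ is a known inverse polynomial.

### 2.2 Prior Attempts to Relate Aggregated and Tabular Learning

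Ivanov & Prokhorenkova (2021) train boosted trees jointly with a graph neural network. Chen et al. (2022) bound the training loss of EBBS in terms of the worst angle between a residual and its best weak learner. Oono & Suzuki (2020) bound the test error of boosted graph networks under a weak learning condition, and Chen et al. (2026) give statistical guarantees for models with linear propagation. These works do not determine which tabular capability is computationally necessary.

The closest results concern bags of rows. In multiple-instance learning, a bag is labeled by the OR of its rows. Independent rows reduce to learning with one-sided random noise (Blum & Kalai, 1998), while dependent rows make learning boxes as hard as learning DNF (Auer et al., 1998). Sabato & Tishby (2012) obtain bag learners by boosting row learners. For label proportions, Saket (2021) proves hardness of properly learning halfspaces. Our lower bound holds for every class, every hypothesis representation and every label-changing filter, and it has a converse. It must also handle an obstacle that bags do not have: on a graph, the aggregated rows carry labels of their own.

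## 3 Moving Between Graphs and Tables

### 3.1 From Graphs to Tables by Boosting

Let $\ell(u,Y)$ be convex and differentiable in $u$, with $|\ell'|\le1$. Define $\mathcal R(f)=\mathbb E\,\ell(\tilde f_i,Y)$ over a draw $(i,Y)$. Let $H\ge1$ bound both the Lipschitz constant of $\ell'$ and $\mathcal R(0)-\inf\mathcal R$.

We turn a draw into a table row as follows. Put $r=-\ell'(\tilde f_i,Y)$, choose $j$ with probability $|P_{ij}|/\kappa_i$, and output $x_j$ with a random sign $b$ of mean $r\,\mathrm{sign}(P_{ij})\,\kappa_i/\kappa$. The resulting distribution $D_f$ satisfies
$$e_f(h):=\mathbb E_{D_f}[b\,h(x)]=\kappa^{-1}\,\mathbb E[r\,\tilde h_i]. \tag{1}$$
This is a sampled form of the EBBS pseudo-residual. Algorithm 1 adds a step directed against the current predictor, an idea from agnostic boosting (Kalai & Kanade, 2009; Feldman, 2010).

> **Algorithm 1: Boosted smoothing with a weak learner**
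>
> Set $\theta=\varepsilon/(2\kappa B)$, $\alpha=\alpha(d,\theta)$, $S=4H/\alpha$, $\alpha'=\varepsilon/(2\kappa S)$ and $f=0$. Repeat the following with fresh draws.
>
> 1. Run the weak learner on $D_f$ with parameter $\theta$ to obtain $h$.
> 2. Estimate $e_f(h)$ within $\alpha/4$. If the estimate is at least $3\alpha/4$, add $\frac{\alpha}{2\kappa H}h$ to $f$ and begin the next round.
> 3. Estimate $e_f(-f/S)$ within $\alpha'/4$. If the estimate is at least $3\alpha'/4$, subtract $\frac{\alpha'}{2\kappa HS}f$ from $f$ and begin the next round.
> 4. Otherwise output $f$.

### 3.2 From Tables to Graphs by Hiding Rows

For the reverse direction we must label a graph according to a rule $c$ that we do not know. To see how this is possible, take $P=(I+\lambda L)^{-1}$ on a clique of $N$ nodes with weights $1/N$. A signal $z\in\{\pm1\}^N$ with mean $\bar z$ becomes
$$(Pz)_u=\frac{z_u+\lambda\bar z}{1+\lambda}.$$

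Suppose $\lambda>1$. If enough nodes hold a row known to be positive, then $\bar z>1/\lambda$ and every label is positive. The remaining nodes can hold rows whose values under $c$ are unknown.

In a second clique with $\bar z=1/\lambda$, the negative nodes sit exactly at zero. Weakly joining the cliques makes their labels depend on the average of the unknown values. If $c$ correlates with the labels of a table, that average differs between positively and negatively labeled rows. A graph learner is then forced to tell the two kinds of rows apart.

## 4 Complexity Analysis of Boosted Smoothing

Fix a rational intercept $t\in(-1,1)$, and let the labels be
$$y_i=\mathrm{sign}(\tilde c_i+t),\qquad c\in\mathcal C. \tag{2}$$
The instance has *margin* $\gamma>0$ if $|\tilde c_i+t|\ge\gamma$ at every node. Call $(g,t)$ *inert* if $z_i((Pz)_i+t)\ge0$ for every graph, every $z\in\{\pm1\}^n$ and every $i$. Otherwise call it *active*.

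We give the graph learner as much supervision as possible. A *leave-one-out learner* receives the graph, the features, $\gamma$, $\varepsilon$, and all labels except that of one uniformly random node. It runs in time polynomial in the input size, $1/\gamma$ and $1/\varepsilon$. On every instance (2) with margin $\gamma$ and $n\ge n_0(d,1/\gamma,1/\varepsilon)$, where $n_0$ is a fixed polynomial, it predicts the missing label with error probability at most $\varepsilon$.

A reduction to this problem must address three issues:

1. The rows whose values are unknown must themselves receive correct labels.
2. No revealed label may give away the missing one.
3. Nothing is known about the filter except that it changes some sign on some graph.

**Theorem 1.** *Fix a class $\mathcal C$, a filter $g$ and an intercept $t$. If $(g,t)$ is inert, a leave-one-out learner exists if and only if $\mathcal C$ is PAC learnable. If $(g,t)$ is active, the following are equivalent.*

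*(a) A leave-one-out learner exists.*

*(b) $\mathcal C$ is agnostically learnable.*

*(c) There is a weak learner with which Algorithm 1, run with a smoothed hinge loss, has the following guarantee. For every graph, all features and **arbitrary** labels $y\in\{\pm1\}^n$, with probability $1-\delta$,*
$$\frac1n\sum_i(1-y_i\tilde f_i)_+\le\inf_{f^*\in\mathcal C_B}\frac1n\sum_i(1-y_i\tilde f^*_i)_++2\varepsilon .$$
*It uses $\mathrm{poly}(d,B,1/\varepsilon,1/\delta)$ draws, independently of $n$, and time polynomial in these parameters and the input size.*

All proofs are in the supplementary. The passage from bags to single rows uses the hybrid argument (Yao, 1982), which Vadhan (2017) and Kothari & Livni (2018) used to relate refutation to learning.

**Remark 1.** Statement (a) concerns one rule, exact labels and almost complete supervision. Statement (c) concerns ensembles, arbitrary labels and very little supervision. Statement (b) mentions no filter, so a learner for one active filter yields (c) for every filter. The weak learner is extracted from the graph learner and need not output trees.

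**Remark 2.** To detect correlation $\theta$, the reduction uses margin $\Omega(\theta)$ and connected components with only $O(\theta^{-2}\log(2d/\theta))$ nodes. The hardness therefore requires neither exponentially small margins nor large components.

**Corollary 1.** *If all $a_l\ge0$, then $(g,t)$ is active exactly when $a_0<(1+|t|)/2$. For $(I+\lambda L)^{-1}$ this means*
$$\lambda>\frac{1-|t|}{1+|t|}.$$
*At or below this threshold, conjunctions have a leave-one-out learner. Above it, such a learner would give a polynomial-time PAC learner for DNF.*

No such DNF learner exists under the random $K$-SAT assumption of Daniely & Shalev-Shwartz (2016).

In the hard instances, the distribution of a node's features depends on its position in the graph. Without that dependence, tolerance to random noise is enough.

**Theorem 2.** *Suppose $\mathcal C$ is RCN learnable, and fix any $(g,t)$. Let the graph be arbitrary, the features iid and independent of it, and the labels given by (2). There is a polynomial-time learner using $\mathrm{poly}(d,1/\gamma,1/\varepsilon,1/\delta)$ draws whose error over all nodes is at most*
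$$\varepsilon+\tfrac1n\#\{i:|\tilde c_i+t|<\gamma\},$$
*with probability $1-\delta$ over the features and its own randomness.*

We next turn to squared loss, the setting of the convergence theorem of Chen et al. (2022). Now each draw returns a fresh label $Y\in\{\pm R\}$ with mean $\tilde c_i$, where $R\ge\kappa$ is given. Any bounded noisy label can be randomly rounded to this form. A *regression learner* outputs $\hat z$ with $\frac1n\|\hat z-\tilde c\|^2\le\varepsilon$, with probability $1-\delta$, on every graph and for all features. It uses polynomial time and $\mathrm{poly}(d,R,1/\varepsilon,1/\delta)$ draws, independently of the graph.

**Theorem 3.** *Fix $\mathcal C$ and a filter $g$.*

*(a) If $g$ has no zero in the complex disk $|1-s|\le1$, a regression learner exists if and only if $\mathcal C$ is RCN learnable.*

*(b) If $g$ has no zero in $[0,2]$, a regression learner exists whenever $\mathcal C$ is learnable by statistical queries.*

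*(c) If $g$ has a zero in $(0,1]$, a regression learner exists if and only if $\mathcal C$ is agnostically learnable. The same holds for a zero in $(1,2)$ if $c(-x)=-c(x)$ for all $c\in\mathcal C$.*

**Remark 3.** Part (a) covers $(I+\lambda L)^{-1}$ for every $\lambda\ge0$, and its proof makes a single call to the tabular learner. Part (c) covers neighbor averaging, $P=A^l$ with $l\ge1$.

**Remark 4.** Homogeneous halfspaces with no cube point on the boundary are odd, and they are learnable by statistical queries (Blum et al., 1998). They also contain conjunctions once a constant feature is added. Thus, among filters with $g(2)\ne0$, they have a regression learner exactly when $g$ has no zero in $[0,2]$, unless DNF is efficiently learnable.

## 5 Discussion

We have located learning through linear graph filters among the classical noise models. For margin classification of a Boolean rule the answer is complete: each filter and intercept gives either the noise-free problem or the agnostic one. In the second case, a method outside the boosting framework cannot enlarge the family of efficiently learnable classes.

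The equivalences are worst-case and hold up to polynomial factors, so they do not rank methods on particular datasets. The regression classification is incomplete. It gives no equivalence when the only zeros in the disk are nonreal or at $s=2$, and it treats zeros in $(1,2)$ only for odd classes. We also do not treat the nonlinear smoothers proposed for heterophily.

# Supplementary Materials

All subroutines are clocked, so they halt in polynomial time even on inputs that violate their assumptions.

## A Technical Details Regarding Classification

We first establish three lemmas. The first extends Section 3.2 to every active filter, with a single informative node.

**Lemma 1.** *Let $(g,t)$ be active. There are constants $\beta\ne0$, $\tau\in[-\frac14,\frac14]$, $\gamma_0>0$ and $k_0\in\mathbb N$ with the following property. For each multiple $k$ of $k_0$, one can construct in polynomial time a graph on $O(k)$ nodes, with $k$ distinguished* slots*, a prescribed sign $z_u$ at every other node, and one non-slot* readout *node. For every assignment of signs to the slots, with mean $\xi$:*

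- *the value of $Pz+t$ at the readout is $\beta(\xi-\tau)$;*
- *at every other node, including the slots, $Pz+t$ has absolute value at least $\gamma_0$ and a known sign that does not depend on the assignment.*

*Proof.* Negating both $z$ and $t$ negates every output, so assume $t\ge0$. Since the identity filter is inert, $g$ is not constant. For any graph define
$$Q=P-\mathrm{diag}(g(w_j)),\qquad \phi_j(v)=(Qv)_j+t .$$
Row $j$ of $Q$ sums to $1-g(w_j)$, and all entries have absolute value at most $2\kappa$.

**Step 1: twins.** Replace each node by a block of $N$ twins, and join each twin of $j$ to each twin of $l$ with weight $w_{jl}/N$. Degrees are unchanged. The new Laplacian acts as $L$ on blockwise constant vectors. It acts as multiplication by $w_j$ on mean-zero vectors supported in block $j$. Hence, if $z$ has block means $v$, the output at a twin $u$ of $j$, including the intercept, is
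$$\phi_j(v)+g(w_j)z_u. \tag{3}$$

Now add an edge of weight $\omega$ between two twins $u,u'$ of $j$ with $z_u=-z_{u'}$. This raises the eigenvalue of $e_u-e_{u'}$ from $w_j$ to $w_j+2\omega$ and changes nothing on its orthogonal complement. So (3) still holds, with $g(w_j+2\omega)$ in place of $g(w_j)$ at these two nodes only.

**Step 2: a node that its neighbors can overrule.** By activity, some graph has a node $i$ with $P_{ii}-\sum_{j\ne i}|P_{ij}|<t$. Put $q=\sum_j|Q_{ij}|$. We claim that
$$t-q<|g(w_i)|<t+q. \tag{4}$$
The row sum gives $q\ge1-g(w_i)$. Since $t<1$, this proves the left inequality. It also proves the right one if $g(w_i)<0$. If $g(w_i)\ge0$, the right one follows from
$$q\ge g(w_i)-P_{ii}+\sum_{j\ne i}|P_{ij}|>g(w_i)-t .$$

**Step 3: coupling two copies.** Take two copies of this graph, multiply their weights by $\rho$, and join corresponding nodes with weight $\eta$. Let $(\rho,\eta)$ lie in $\Delta=\{\rho,\eta>0,\ \rho+\eta<1\}$, so that all degrees lie in $(0,1)$. Call the two copies of $i$ by the names $i'$ and $i''$.

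The new Laplacian acts as $\rho L$ on symmetric vectors and as $\rho L+2\eta I$ on antisymmetric ones. In the doubled graph, therefore,
$$Q_{i''i'}=\tfrac12\big[F(\rho,0)-F(\rho,\eta)\big],\qquad F(\rho,\eta)=g(\rho L+2\eta I)_{ii}.$$
The function $F$ is a fixed convex combination of terms $g(\rho s+2\eta)$ with $s\in[0,2]$, so it is analytic on $\Delta$. If $Q_{i''i'}$ vanished on a nonempty open set, then $\partial_\eta F$ would vanish there, and hence on all of $\Delta$. Letting $\rho\to0$ would make $g$ constant. Thus $Q_{i''i'}\ne0$ on a dense open subset of $\Delta$.

At $(\rho,\eta)=(1,0)$ the copies are disjoint. As $v$ ranges over the open cube $\{|v_j|<1\text{ for all }j\}$, the values $\phi_{i'}$ and $\phi_{i''}$ range independently over $(t-q,t+q)$. By (4), the cube contains $v^-$ and $v^+$ with
$$\phi_{i'}(v^\pm)>|g(w_{i'})|,\qquad \phi_{i''}(v^-)<|g(w_{i''})|<\phi_{i''}(v^+). \tag{5}$$
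These inequalities persist near $(1,0)$ by continuity. Fix a rational point of $\Delta$ at which (5) holds and $Q_{i''i'}\ne0$. From now on we work with this doubled graph.

**Step 4: choosing the block means.** Take $\omega_0\in(0,1-w_{i''})$ small. Since $g$ is analytic and not constant, the numbers $|g(w_{i''}+2\omega)|$ with $0<\omega<\omega_0$ form a nondegenerate interval inside $(\phi_{i''}(v^-),\phi_{i''}(v^+))$. Let $\mathcal I\subset(0,\infty)$ be its interior.

The set of $v$ in the open cube with $\phi_{i'}(v)>|g(w_{i'})|$ and $\phi_{i''}(v)\in\mathcal I$ is open. It is nonempty because it meets the segment from $v^-$ to $v^+$.

Each equation $\phi_j(v)=\pm g(w_j)$ defines a hyperplane or the empty set. Indeed, if row $j$ of $Q$ vanishes, then $g(w_j)=1$ while $\phi_j\equiv t$. So we may choose a rational $v$ in our open set that satisfies none of these equations. Define $\gamma_0>0$ by
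$$2\gamma_0=\min\Big\{\phi_{i''}(v),\ \min_j\big||\phi_j(v)|-|g(w_j)|\big|\Big\}.$$

**Step 5: the construction.** Choose a rational $\zeta\in(0,1-|v_{i'}|)$ with $2\kappa\zeta\le\gamma_0$, and put $\beta=\zeta Q_{i''i'}$. Since $\phi_{i''}(v)\in\mathcal I$, there is a rational $\omega\in(0,\omega_0)$ such that $g^*=|g(w_{i''}+2\omega)|$ is positive and within $|\beta|/4$ of $\phi_{i''}(v)$.

Apply Step 1 with $N=k/\zeta$. Designate $k$ twins of $i'$ as slots, and give the remaining twins of $i'$ signs that sum to $Nv_{i'}$. Give every other block $j$ signs with mean $v_j$. A suitable $k_0$ makes all these counts integers.

Block $i''$ contains both signs. Join two of its twins with opposite signs by an edge of weight $\omega$. The readout is the endpoint $u$ with $g(w_{i''}+2\omega)z_u=-g^*$.

If the slots have mean $\xi$, the block means are $v+\zeta\xi e_{i'}$. By Step 1, the readout has output
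$$\phi_{i''}(v)+\beta\xi-g^*=\beta(\xi-\tau),\qquad \tau=\frac{g^*-\phi_{i''}(v)}{\beta}\in[-\tfrac14,\tfrac14].$$

Every $\phi_j$ differs from $\phi_j(v)$ by at most $\gamma_0$. Hence the slots and the readout's partner have output at least $\gamma_0$. Every remaining node keeps the sign of $\phi_j(v)+g(w_j)z_u$, with margin $\gamma_0$. These signs form a finite table independent of $k$, which can be built into the construction. ∎

**Definition 1.** A *bag test* has a parameter $\theta$, a bag size $k=\mathrm{poly}(d,1/\theta)$, and sample access to distributions $D_+$ and $D_-$ on rows. It first makes a random guess. It then receives $k$ iid rows from $D_b$, for a uniform hidden sign $b$, and predicts $b$ in polynomial time. Write $\mu_\pm=\mathbb E_{D_\pm}c$. Whenever $\mu_+-\mu_-\ge\theta$ for some $c\in\mathcal C$, we require that, with inverse-polynomial probability, the guess is one for which the prediction is correct with probability at least $2/3$.

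**Lemma 2.** *A bag test yields a weak learner.*

*Proof.* Given a distribution on $(x,b)$, let $D_\pm$ be the conditional laws of $x$ and let $\bar b=\mathbb Eb$. For $|h|\le1$, put $\Gamma(h)=\mathbb E_{D_+}h-\mathbb E_{D_-}h$. Conditioning on $b$ gives
$$\big|\mathbb E[b\,h(x)]-\Gamma(h)/2\big|\le|\bar b|. \tag{6}$$

We build a list of candidates, starting with the constants. If $|\bar b|\ge\theta/2$, a constant has correlation at least $\theta/2$. Otherwise both labels have probability at least $1/4$, so $D_\pm$ can be sampled by rejection. Moreover, a rule $c$ with $|\mathbb E[b\,c]|\ge\theta$ has $|\Gamma(c)|\ge\theta$ by (6). We run the following for both orderings of the labels, and so may assume $\Gamma(c)\ge\theta$.

Choose $l\in\{1,\dots,k\}$ uniformly. Let $h(x)$ be the test's output on a bag whose first $l-1$ rows come from $D_+$, whose $l$-th row is $x$, and whose other rows come from $D_-$. Fix all samples and coins, so that $h$ is deterministic and efficiently evaluable.

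Given a good guess, the test's mean outputs on $D_+^k$ and $D_-^k$ differ by at least $2/3$. Telescoping over $l$ gives $\mathbb E\,\Gamma(h)\ge2/(3k)$. Since $\Gamma\le2$, we have $\Gamma(h)\ge1/(3k)$ with probability at least $1/(6k)$. For such an $h$, (6) shows that $h$ or a constant has correlation at least $1/(12k)$.

Polynomially many independent trials produce such a candidate with high probability. Validation on fresh rows then returns one with correlation at least $\min\{\theta/4,\,1/(24k)\}$. ∎

**Lemma 3.** *Given a weak learner, Algorithm 1 outputs, with probability $1-\delta$, an $f$ with $\mathcal R(f)\le\inf_{\mathcal C_B}\mathcal R+\varepsilon$. The numbers of rounds and draws are $\mathrm{poly}(d,B,H,1/\varepsilon,1/\delta)$. The same holds for iid rows with $\tilde f=f$.*

*Proof.* Suppose all estimates and weak-learner calls succeed. For $|h|\le1$ we have $|\tilde h_i|\le\kappa$, so (1) and smoothness give
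$$\mathcal R(f+\eta h)\le\mathcal R(f)-\eta\kappa\,e_f(h)+\eta^2\kappa^2H/2 .$$

An update in Step 2 has $e_f(h)\ge\alpha/2$, and so lowers $\mathcal R$ by at least $\alpha^2/(8H)$. As long as $|f|\le S$, an update in Step 3 likewise lowers it by at least $\alpha'^2/(8H)$, and it only shrinks $f$. By induction, there are at most $8H^2/\alpha^2$ updates in Step 2. Their coefficients sum to at most $S$, so $|f|\le S$ throughout.

The number of rounds is therefore at most $8H^2(\alpha^{-2}+\alpha'^{-2})+1$. A union bound over these rounds justifies the initial supposition at polynomial cost.

At termination $e_f(h)<\alpha$, so $|e_f(c)|<\theta$ for all $c\in\mathcal C\cup\{1\}$. Also $e_f(-f)<S\alpha'$. For $f^*\in\mathcal C_B$, convexity gives
$$\mathcal R(f)-\mathcal R(f^*)\le\kappa\,e_f(f^*-f)\le\kappa B\theta+\kappa S\alpha'=\varepsilon .$$
For iid rows, each draw supplies its own row and the argument is unchanged. ∎

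We can now prove the classification results of the main text.

### Proof of Theorem 1

Assume first that $(g,t)$ is active. We show that each of (a), (b) and (c) is equivalent to the existence of a weak learner.

**A weak learner gives (b) and (c).** Use the loss $\ell(u,Y)=\varepsilon\ln(1+e^{(1-Yu)/\varepsilon})$, with $\varepsilon\le1$ and $H=2/\varepsilon$. It lies between the hinge loss and the hinge loss plus $\varepsilon$, so Lemma 3 gives (c).

On iid rows with $B=1$, the lemma gives an $f$ with hinge risk at most $2\min_c\Pr[c\ne b]+2\varepsilon$. For $s$ uniform in $[-1,1]$, the expected error of $\mathrm{sign}(f-s)$ is at most half the hinge risk. Choosing the best threshold on a fresh sample proves (b).

**(b) gives a weak learner.** Run the agnostic learner with accuracy $\theta/8$ on the given labels and on their negation. Validate the two outputs, their negations and the constants. This gives $\alpha=\theta/2$.

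**(c) gives (a).** Under margin $\gamma$, the function $(c+t)/\gamma\in\mathcal C_{2/\gamma}$ has zero hinge loss. So $\mathrm{sign}(\tilde f)$ has expected error at most $2\varepsilon+\delta$ on a random node. The $m$ draws can be answered unless one of them hits the missing node, which has probability at most $m/n$. Rescale $\varepsilon$ and $\delta$, and take $n_0$ to be a large enough multiple of $m/\varepsilon$.

**(a) gives a weak learner.** By Lemma 2, it suffices to construct a bag test. Suppose $\mu_+-\mu_-\ge\theta$, and put $\bar\mu=(\mu_++\mu_-)/2$. Take the graph of Lemma 1 with $4k$ slots, where $k\ge8/\theta$ is a multiple of $k_0$. It has at most $Kk$ nodes for a constant $K$.

The guess consists of rows $x^+\sim D_+$ and $x^-\sim D_-$, together with a uniform $\nu\in\{-3k,-3k+2,\dots,3k\}$. Call it good if $c(x^\pm)=\pm1$ and
$$\Big|\frac{\nu}{4k}+\frac{\bar\mu}4-\tau\Big|\le\frac1{4k}.$$
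Such a $\nu$ exists because $|\tau-\bar\mu/4|\le1/2$. Since $\mu_+\ge\theta-1$ and $\mu_-\le1-\theta$, the guess is good with probability at least $\theta^2/(4(3k+1))$.

A *copy of type $b$* is the graph with the following features:

- each non-slot node gets $x^+$ or $x^-$ according to its prescribed sign;
- $3k$ of the slots get $x^+$ or $x^-$, in a fixed pattern with signs summing to $\nu$;
- the other $k$ slots get iid rows from $D_b$.

Label the readout $b\,\mathrm{sign}(\beta)$, and label all other nodes by the known signs of Lemma 1. No knowledge of $c$ is used.

Assume the guess is good, and let $\hat\mu$ be the mean of $c$ on the $k$ sampled rows. The slot mean is $\xi=\hat\mu/4+\nu/(4k)$. If $|\hat\mu-\mu_b|\le\theta/4$, then
$$b(\xi-\tau)\ge\frac{\theta}{16}-\frac1{4k}\ge\frac\theta{32}.$$
In that event, all labels of the copy satisfy (2) with margin at least $\min\{\gamma_0,|\beta|\theta/32\}$. Let $\gamma=\Omega(\theta)$ be a rational lower bound for this number.

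Set $\varepsilon=1/(6Kk)$ and $M=\lceil n_0(d,1/\gamma,1/\varepsilon)\rceil$. Because $n_0$ is a polynomial, some $k=O(\theta^{-2}\log(2d/\theta))$ satisfies
$$2Me^{-k\theta^2/32}\le1/6 .$$

The test forms a disjoint union of $M$ copies. A uniformly chosen copy holds the challenge bag, and the others have independent uniform types. The only label that the test cannot supply is the readout of the challenge copy. It asks the leave-one-out learner for that label and multiplies the answer by $\mathrm{sign}(\beta)$.

The fully labeled graph consists of $M$ iid copies and is independent of the challenge's position. By Hoeffding's inequality, it is a valid instance with margin $\gamma$ with probability at least $5/6$. On a valid instance, the learner's error averaged over all nodes is at most $\varepsilon$. Its error averaged over the $M$ readouts is then at most $\varepsilon Kk=1/6$. The test is therefore correct with probability at least $2/3$.

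**The inert case.** A positive margin now forces $y_i=c(x_i)$. A PAC learner run on uniform draws gives a leave-one-out learner, as in the step from (c) to (a).

Conversely, the edgeless graph has $P=I$ and margin $1-|t|$. Fill it with iid labeled rows and put the test row at a random position. The leave-one-out learner then defines a hypothesis with expected error at most $\varepsilon$. Using $\varepsilon\delta$ in place of $\varepsilon$, Markov's inequality gives the PAC guarantee. ∎

### Proof of Corollary 1

If all $a_l\ge0$, then $P$ is stochastic, so
$$\min_z z_i((Pz)_i+t)=2P_{ii}-1-|t|.$$
We always have $P_{ii}\ge a_0$. On the clique of $N$ nodes with weights $1/N$, we have $P_{ii}=a_0+(1-a_0)/N$. This proves the criterion.

The smoother $(I+\lambda L)^{-1}$ has $a_l=\lambda^l/(1+\lambda)^{l+1}$, which gives the threshold. Conjunctions are PAC learnable (Valiant, 1984), and an efficient agnostic learner for them gives an efficient PAC learner for DNF (Kearns et al., 1994). Theorem 1 completes the proof. ∎

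### Proof of Theorem 2

Condition on the values $z_j=c(x_j)$. The labels are then fixed, and the rows are independent, with laws that depend only on $z_j$. We produce a list of predictors and select one by validation, so it suffices that one of them is good. Bounds of $O(\varepsilon)$ and $O(\delta)$ are enough after rescaling.

If one label has frequency below $\varepsilon$, or fewer than $\varepsilon n$ nodes have margin $\gamma$, a constant predictor suffices. Otherwise, let $\bar y$ be the mean label. Then
$$\mathbb E_i[(y_i-\bar y)\tilde c_i]=\mathbb E_i\big[|y_i-\bar y|\,|\tilde c_i+t|\big]\ge2\varepsilon^2\gamma .$$

Generate $(j,b)$ as in Section 3.1, with $r=(y_i-\bar y)/2$. By (1), $\mathbb Eb=0$ and $\mathbb E[bz_j]\ge\varepsilon^2\gamma/\kappa$. Write $\mathbb E[b\mid z_j]=\sigma'+\sigma z_j$. Then $|\sigma'|\le1$, and $\sigma\ge\varepsilon^2\gamma/\kappa$ because $\mathrm{Cov}(b,z_j)=\sigma\,\mathrm{Var}(z_j)$.

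Replace $b$ by a random sign with mean $(b-\sigma')/2$. Its mean given $z_j$ is now $\sigma z_j/2$. This equalization of noise rates is in the spirit of Blum & Kalai (1998) and Ralaivola et al. (2006).

Run the RCN learner on $N$ such rows, with accuracy and failure probability $\varepsilon'=\varepsilon\delta\gamma/(6\kappa^2)$. By symmetry of $P$, each index $j$ has probability between $1/(\kappa n)$ and $\kappa/n$. So $N+1$ sampled indices contain a repeat with probability at most $\kappa(N+1)^2/n$. We may assume that this is at most $\varepsilon'$. Otherwise $n$ is polynomially bounded, and $n\ln(n/\delta)$ draws reveal all labels with probability $1-\delta$.

Replacing each repeated row by a fresh row with the same value of $c$ would give exactly iid RCN examples. Hence the output $h$ errs on an additional sampled row with probability at most $3\varepsilon'$. Its expected error on a uniform node is at most $3\kappa\varepsilon'$, and so
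$$\mathbb E\,\tfrac1n\|\tilde h-\tilde c\|_1\le6\kappa^2\varepsilon'=\varepsilon\delta\gamma .$$
By Markov's inequality, with probability $1-\delta$ at most $\varepsilon n$ nodes have $|\tilde h_i-\tilde c_i|\ge\gamma$. Then $\mathrm{sign}(\tilde h+t)$ has the required error.

Finally, $\bar y$, $\sigma$ and $\sigma'$ are unknown. Try all values on a grid of spacing $\delta/N$. At the nearest grid point, the rows can be coupled with rows having exactly the guessed noise rate, with total failure probability $O(\delta)$. ∎

## B Technical Details Regarding Regression

### Proof of Theorem 3

If a $\pm1$-valued $h$ differs from $c$ on a fraction at most $\varepsilon/(4\kappa^2)$ of the nodes, then $\frac1n\|\tilde h-\tilde c\|^2\le\varepsilon$. For the upper bounds in (a) and (b), it therefore suffices to learn $c$ under the uniform distribution on nodes.

**(a)** Wiener's lemma states that an absolutely summable power series with no zero in the closed unit disk has an absolutely summable reciprocal. Thus $U=P^{-1}$ is symmetric, with absolute row sums bounded by a constant $\kappa'$ independent of the graph.

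Let $T$ be the symmetric stochastic matrix with $T_{ij}=|U_{ij}|/\kappa'$ for $j\ne i$. Then $T_{ii}\ge|U_{ii}|/\kappa'$. Given a draw $(i,Y)$, choose $j$ from row $i$ of $T$, and output $x_j$ with a sign $b$ of mean $YU_{ij}/(R\kappa'T_{ij})$. The index $j$ is uniform, and
$$\mathbb E[b\mid j]=\frac{(U\tilde c)_j}{R\kappa'}=\frac{c(x_j)}{R\kappa'} .$$
These are iid RCN examples, and one call to the RCN learner suffices.

Conversely, fill an edgeless graph with iid RCN examples, and place the test row at a random node. Answer a draw with that node's $b/\sigma$, randomly rounded to $\pm R$, where $R=\max\{\kappa,1/\sigma\}$. If the regression learner uses $m$ draws, take $n\ge(m+1)^2/\varepsilon$.

The simulation is exact unless a node is drawn twice or the test node is drawn, which has probability at most $\varepsilon$. So $\mathrm{sign}(\hat z)$ errs on the test row with probability at most $2\varepsilon+\delta$. Rescaling and Markov's inequality give an RCN learner.

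**(b)** Write a query as $\psi(x,c(x))=\psi_0(x)+\psi_1(x)c(x)$, with $|\psi_0|,|\psi_1|\le1$. The average of $\psi_0$ is computable from the features. With $u=P^{-1}(\psi_1(x_j))_j$, we have
$$\mathbb E[Yu_i]=\frac1n\sum_j\psi_1(x_j)c(x_j),\qquad \mathbb E[(Yu_i)^2]\le\frac{R^2}{\min_{[0,2]}g^2}.$$
By Chebyshev's inequality, polynomially many fresh draws answer each query.

**(c), upper bound.** An agnostic learner gives a weak learner, as in Theorem 1. Let $\Psi(0)=0$, and let $\Psi'$ be clipping to $[-\kappa,\kappa]$. Use the loss $\ell(u,Y)=(\Psi(u)-Yu)/(\kappa+R)$, for which $H=\kappa$ is admissible. Since $\Psi$ is convex and 1-smooth, and $\Psi'(\tilde c_i)=\tilde c_i$,
$$(\kappa+R)\big(\mathcal R(f)-\mathcal R(c)\big)\ge\frac1{2n}\sum_i\big(\Psi'(\tilde f_i)-\tilde c_i\big)^2 .$$
Lemma 3 with $B=1$ now gives a regression learner.

**(c), lower bound.** We construct a bag test. Lemma 2 and the first step in the proof of Theorem 1 then give an agnostic learner. Let $g(s_0)=0$, and let $s\le s_0$ be a nearby rational number, chosen below.

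If $s_0\le1$, put a bag on a clique of $k$ nodes with weights $s/k$, and set $\beta=1$.

If $1<s_0<2$, fix a rational $s_1\in(2s_0-2,s_0)$ with $\beta:=g(s_1)\ne0$, and require $s>s_1$. Put the bag on one clique and its negated rows on another, both with weights $(s-s_1)/k$. Join corresponding nodes with weight $s_1/2$. Degrees are at most $s-s_1/2<1$. Since $c$ is odd, its values form an antisymmetric vector. On such vectors, the Laplacian has eigenvalue $s_1$ on the part constant on each clique, and eigenvalue $s$ on the mean-zero part.

In both cases, if $\hat\mu$ is the mean of $c$ on the bag, the mean label at a node $u$ of the first clique is
$$\beta\hat\mu+g(s)\big(c(x_u)-\hat\mu\big). \tag{7}$$
On the second clique, if present, it is negated.

Run the regression learner with $R=\kappa$, failure probability $1/20$, and a rational accuracy $\varepsilon\le\beta^2\theta^2/320$ of order $\theta^2$. Its number $m\ge1$ of draws does not depend on $k$. Put
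$$\iota=\min\{|\beta|\theta,\,1/m\}/100,\qquad M=20m .$$

The test guesses $s$ and two numbers $p_\pm\in[-\kappa,\kappa]$ from grids. The guess is good if $|g(s)|\le\iota$ and $|p_\pm-\beta\mu_\pm|\le\iota$. Since $g$ is Lipschitz near $s_0$, grids of polynomial size contain a good guess with $s$ in the required range. By Hoeffding's inequality, a polynomial $k$ ensures that $M$ independent bags all satisfy $|\beta|\,|\hat\mu-\mu_b|\le\iota$ with probability at least $19/20$. In that event, (7) is within $4\iota$ of $p_b$.

Form $M$ disjoint copies with independent uniform types, with the challenge bag in a random position. Answer a draw from a copy of type $b$ by a label with mean $p_b$, negated on the second clique. Answer draws from the challenge copy arbitrarily. Output the type $b$ for which $p_b$ is nearer to the average of $\hat z$ on the challenge's first clique.

Suppose first that the learner received correctly distributed labels. It succeeds with probability at least $19/20$. When it does, all but a $1/20$ fraction of the copies have mean squared error at most $20\varepsilon$. On such a copy, the average over the first clique is within $\sqrt{40\varepsilon}+4\iota<0.4|\beta|\theta$ of $p_b$. Since $|p_+-p_-|\ge0.98|\beta|\theta$, the type is identified correctly.

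The simulated labels can be coupled with correctly distributed ones except in two events. A draw may hit the challenge copy, which has probability at most $m/M=1/20$. Some other label may differ, which has probability at most $4m\iota/(2R)\le1/50$. The total error of the test is at most $4/20+1/50<1/3$. ∎
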